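\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\def\ba{\mathbf{a}}
\def\be{\mathbf{e}}
\def\bq{\mathbf{q}}
\def\bu{\mathbf{u}}
\def\bv{\mathbf{v}}
\def\bw{\mathbf{w}}
\def\bx{\mathbf{x}}
\def\by{\mathbf{y}}
\def\bz{\mathbf{z}}
\def\bX{\mathbf{X}}
\def\R{\mathbb{R}}
\def\tf{\tilde f}
\def\xs{\tilde{\mathbf{x}}^{\star}}

\title{\LARGE \bf Interior Point Method for Dynamic Convex Optimization\\ without Strong Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the tracking of the solution of a smooth convex program whose objective and constraints vary in time. The interior point method of Fazlyab, Paternain, Preciado and Ribeiro tracks this solution asymptotically if the objective is uniformly strongly convex and the multipliers grow subexponentially. We remove both conditions and ask only that the program be strictly feasible and have a unique solution at each time. The proposed method couples $n+1$ prediction-correction Newton flows in $\R^n$. After a prescribed time its output is strictly feasible, and both its distance to the solution and its objective gap stay below any prescribed positive function of time. No constant of the problem needs to be known. We also prove that no deterministic method that reads the data along only $n$ trajectories can track all such programs, and that for $n\ge2$ no finite number of trajectories suffices if strict feasibility or uniqueness is dropped.
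\end{abstract}

\section{Introduction}
The solution of a static convex program has to be found once. When the objective and the constraints depend on time, the solution traces a curve, and an algorithm has to follow this curve using the data as they arrive. Problems of this kind appear in target tracking, robot navigation, estimation and power systems \cite{survey}.

In continuous time, a standard approach is to add to the Newton flow a term that predicts the motion of the minimizer \cite{baumann}. Fazlyab, Paternain, Preciado and Ribeiro \cite{source} applied this idea to a logarithmic barrier with a vanishing slack. Their main theorem states that the tracking error tends to zero under uniform strong convexity, Slater's condition and subexponential growth of the multipliers. The journal version \cite{journal} keeps these hypotheses. Later work gives stronger guarantees for strongly convex problems. Examples are the contraction estimates of \cite{davydov} and the fixed-time convergence result of \cite{raveendran}, which also uses strict complementarity and linear independence of the active constraints. For static problems, \cite{gkesoulis} enforces a prescribed bound on the distance to the solution when a curvature bound and a Slater point are known. Newton and Levenberg--Marquardt-like flows with a predefined convergence time are proposed in \cite{pandey}.

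For general convex objectives, the guarantees known to us concern weaker measures of error, such as the norm of the gradient \cite{madden} or the objective gap \cite{kamijima}. Neither controls the distance to the solution, since the objective may be arbitrarily flat. Regularization does not resolve this, because the displacement of the minimizer that it causes admits no a priori bound \cite[Sec.~5]{madden}.

This paper shows that the solution itself can be tracked, at any prescribed rate, with no curvature or growth condition. Beyond convexity and smoothness we assume only strict feasibility and uniqueness of the solution (Section~\ref{sec:problem}). The method has four ingredients: (i) A homotopy that permits an arbitrary initial point. (ii) A bounded barrier with infinite slope at the boundary. (iii) A family of $n+1$ Newton flows, called probes, each of which certifies that the solution lies outside one of $n+1$ regions surrounding a center. (iv) A feedback that moves the center so that no certificate is ever lost. Our main result (Theorem~\ref{thm:main}, Section~\ref{sec:method}) has weaker hypotheses and a stronger conclusion than the main theorems of \cite{source,journal}. The change of algorithm is necessary, because no method with $n$ or fewer probes achieves even asymptotic tracking on this class (Theorem~\ref{thm:lower}, Section~\ref{sec:lower}). In particular, no flow that evaluates the data along a single trajectory does. Two examples are given in Section~\ref{sec:examples}.

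Several tools come from earlier work. Each probe runs the flow of \cite{baumann,source}. Gains that diverge at the boundary of an admissible region are the basis of funnel and prescribed performance control \cite{funnel,ppc}, although there the error is measured and here it is not. Barriers of infinite slope are the essentially smooth functions of \cite[Sec.~26]{rockafellar}. The lower bounds are indistinguishability arguments in the tradition of \cite{nemirovski}.

\textit{Notation and Preliminaries.} The Euclidean norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $[a]_+=\max\{a,0\}$. Subscripts on $\nabla$ indicate partial derivatives. We fix the vertices $\bu_1,\dots,\bu_{n+1}$ of a regular simplex inscribed in the unit sphere of $\R^n$. They satisfy $\sum_j\bu_j=0$ and $\langle\bu_j,\bu_l\rangle=-1/n$ for $j\ne l$. The simplex contains the ball of radius $1/n$ about the origin, so
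\begin{equation}\label{eq:simplex}
\max_j\,\langle\bu_j,\by\rangle\ge\|\by\|/n\quad\text{for all }\by\in\R^n .
\end{equation}

\section{Problem statement}\label{sec:problem}
For $t\ge0$ consider the program
\begin{equation}\label{eq:problem}
\min_{\bx\in\R^n} f_0(\bx,t)\quad\text{s.t.}\quad f_i(\bx,t)\le0,\ \ i=1,\dots,p .
\end{equation}
We take $p\ge1$. An unconstrained problem is represented by $f_1\equiv-1$.

\begin{assumption}\label{as:smooth}
For $i=0,\dots,p$, the function $f_i$ is convex in $\bx$, and $f_i$ and $\nabla_\bx f_i$ are continuously differentiable in $(\bx,t)$.
\end{assumption}
\begin{assumption}\label{as:slater}
For each $t\ge0$ there is a point $\bx^\dagger$, which may depend on $t$, with $f_i(\bx^\dagger,t)<0$ for $i=1,\dots,p$.
\end{assumption}
\begin{assumption}\label{as:unique}
For each $t\ge0$, problem \eqref{eq:problem} has exactly one solution $\bx^\star(t)$.
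\end{assumption}

The derivatives in Assumption~\ref{as:smooth} are those that appear in the flow of \cite{source}. Assumptions~\ref{as:slater} and~\ref{as:unique} follow from the Slater and strong convexity hypotheses made there. Nothing is required to be uniform in $t$. The Hessians may vanish on open sets, and the solution and the multipliers may grow at any rate.

The user chooses an initial point $\bx_0\in\R^n$, a time $T>0$ and a continuously differentiable tolerance $\varepsilon:[0,\infty)\to(0,\infty)$. We seek a differential equation whose output starts at $\bx_0$ and is strictly feasible and within $\varepsilon(t)$ of $\bx^\star(t)$ for all $t\ge T$. The parameters of the method are
\begin{equation}\label{eq:parameters}
\begin{aligned}
\kappa&=3n, & \rho(t)&=\frac{\varepsilon(t)}{\kappa+3},\\
m&=\frac{\kappa^2-4\kappa^{-2}}{\varepsilon(0)}, & \mu(t)&=\frac{\varepsilon(t)}{(\kappa+3)^2}.
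\end{aligned}
\end{equation}
All of them are positive, and none depends on the functions $f_i$.

\section{Time-Varying Interior Point Method with $n+1$ Probes}\label{sec:method}
We begin by deforming the problem so that its solution at time zero is $\bx_0$. We then construct the certificates, and finally the dynamics that maintain them. Assumptions~\ref{as:smooth}--\ref{as:unique} are in force throughout this section.

\subsection{Arbitrary initial points}
Let $s(t)=[1-t/T]_+^2$ and define
\begin{equation}\label{eq:homotopy}
\begin{aligned}
\tf_0(\bx,t)&=(1-s(t))f_0(\bx,t)+\tfrac{m}{2}s(t)\|\bx-\bx_0\|^2,\\
\tf_i(\bx,t)&=(1-s(t))f_i(\bx,t)-s(t),\quad i=1,\dots,p.
\end{aligned}
\end{equation}
The program with data $\tf_i$ coincides with \eqref{eq:problem} for $t\ge T$. It also satisfies Assumptions~\ref{as:smooth}--\ref{as:unique}, because strictly feasible points remain strictly feasible and $\tf_0(\cdot,t)$ is strongly convex for $t<T$. Denote its feasible set by $\mathcal F(t)$, its set of strictly feasible points by $\mathcal D(t)$, its solution by $\xs(t)$ and its optimal value by $\tf^\star(t)$. Then $\xs(0)=\bx_0$. We need the following stability property, which is of a standard type \cite{bonnans}.

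\begin{lemma}\label{lem:stability}
The function $\xs$ is continuous. Moreover, for each $t_1\ge0$ there are a constant $C$ and points $\bq(t)\in\mathcal F(t)$, defined for $t$ near $t_1$, such that
\begin{equation}\label{eq:stability}
\begin{aligned}
\|\bq(t)-\xs(t_1)\|&\le C|t-t_1|,\\
\tf_0(\bq(t),t)-\tf^\star(t)&\le C|t-t_1| .
\end{aligned}
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:stability}.
\end{proof}

\subsection{Barrier functions that locate the solution}
For $\bx\in\mathcal F(t)$ define the barrier
\begin{equation}\label{eq:barrier}
b(\bx,t)=\frac1p\sum_{i=1}^p\frac{1}{1+\sqrt{-\tf_i(\bx,t)}}\ \in(0,1].
\end{equation}
The function $\sigma\mapsto1/(1+\sqrt\sigma)$ is convex and decreasing on $[0,\infty)$, so $b$ is convex in $\bx$. Given a center $\bz\in\R^n$, write $\by=(\bx-\bz)/\rho(t)$ and set, for $j=1,\dots,n+1$,
\begin{align}
R_j(\bx,\bz,t)&=1+b(\bx,t)+\|\by\|^2-\kappa\langle\bu_j,\by\rangle,\label{eq:R}\\
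\Phi_j(\bx,\bz,t)&=\tf_0(\bx,t)+\mu(t)[R_j(\bx,\bz,t)]_+^2 .\label{eq:Phi}
\end{align}
Both functions are continuous and convex in $\bx$ on $\mathcal F(t)$. By \eqref{eq:simplex},
\begin{equation}\label{eq:cover}
\|\by\|=1\ \Longrightarrow\ \min_jR_j(\bx,\bz,t)\le3-\kappa/n=0 .
\end{equation}
Thus the $n+1$ regions $\{R_j\le0\}$ cover the feasible part of the sphere of radius $\rho(t)$ about $\bz$. The solution cannot cross this sphere while all the numbers
\begin{equation}
d_j(\bz,t):=R_j(\xs(t),\bz,t)
\end{equation}
are positive. By Lemma~\ref{lem:stability}, $d_j$ is continuous, and $\Omega_j:=\{d_j>0\}$ is open in $\R^n\times[0,\infty)$.

We cannot evaluate $d_j$, since $\xs(t)$ is unknown. Its sign, however, can be read from the minimizer of $\Phi_j$. Call $\bx$ \emph{admissible} for $(j,\bz,t)$ if $\bx\in\mathcal D(t)$ and $R_j(\bx,\bz,t)>0$. At admissible points $R_j$ and $\nabla_\bx\Phi_j$ are continuously differentiable in $(\bx,\bz,t)$, and
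\begin{align}
\nabla_{\bx\bx}\Phi_j&=\nabla_{\bx\bx}\tf_0+2\mu\big(R_j\nabla_{\bx\bx}R_j+\nabla_\bx R_j\nabla_\bx R_j^T\big)\nonumber\\
&\succeq4\mu\rho^{-2}R_j\,\mathbf I\succ0 .\label{eq:hessian}
\end{align}

\begin{lemma}\label{lem:probe}
For $(\bz,t)\in\Omega_j$, the function $\Phi_j(\cdot,\bz,t)$ has a unique minimizer $\bX_j(\bz,t)$ on $\mathcal F(t)$. This point is admissible, and $r_j(\bz,t):=R_j(\bX_j(\bz,t),\bz,t)$ satisfies
\begin{equation}\label{eq:certificate}
0<r_j(\bz,t)\le d_j(\bz,t).
\end{equation}
The maps $\bX_j$ and $r_j$ are continuously differentiable on $\Omega_j$. Conversely, if for some $(\bz,t)$ an admissible point $\bx$ satisfies $\nabla_\bx\Phi_j(\bx,\bz,t)=0$, then $(\bz,t)\in\Omega_j$ and $\bx=\bX_j(\bz,t)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:probe}.
\end{proof}

Inequality \eqref{eq:certificate} is the certificate. It involves no curvature constant, and it forces the computable number $r_j$ to vanish when the solution approaches the $j$th region. The boundedness of $b$ matters here. With a logarithmic barrier, $d_j$ would be infinite whenever a constraint is active at the solution.

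\subsection{Tracking dynamics}
The state consists of the center $\bz$ and the probes $\bx_1,\dots,\bx_{n+1}$. Each probe follows a prediction-correction Newton flow, and the center moves toward the regions whose certificates are small:
\begin{equation}\label{eq:flow}
\begin{aligned}
\dot\bz&=\rho(t)\sum_{j=1}^{n+1}\frac{\bu_j}{R_j(\bx_j,\bz,t)^2},\\
\dot\bx_j&=-\nabla_{\bx\bx}^{-1}\Phi_j\big(\mathbf P\nabla_\bx\Phi_j+\nabla_{\bx\bz}\Phi_j\,\dot\bz+\nabla_{\bx t}\Phi_j\big).
\end{aligned}
\end{equation}
Here $\mathbf P$ is any positive definite matrix, and the derivatives of $\Phi_j$ are evaluated at $(\bx_j,\bz,t)$. The domain of \eqref{eq:flow} is the open set on which each $\bx_j$ is admissible for $(j,\bz,t)$. The initial values and the output are
\begin{gather}
\bz(0)=\bx_0,\qquad \bx_j(0)=\bx_0+\frac{\rho(0)}{\kappa}\bu_j,\label{eq:init}\\
\bx(t)=\frac1{n+1}\sum_{j=1}^{n+1}\bx_j(t).\label{eq:output}
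\end{gather}

\begin{lemma}\label{lem:confinement}
The system \eqref{eq:flow}--\eqref{eq:init} has a unique maximal solution. On its interval of existence $[0,t_1)$ we have $(\bz(t),t)\in\Omega_j$ and $\bx_j(t)=\bX_j(\bz(t),t)$ for all $j$, and
\begin{equation}\label{eq:confinement}
\|\xs(t)-\bz(t)\|<\rho(t).
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:confinement}.
\end{proof}

The main difficulty is to show that no certificate vanishes in finite time. We cannot differentiate $d_j$ along the flow, since $\xs$ may be nowhere differentiable (Lemma~\ref{lem:rough} below). The proof relies instead on the estimate \eqref{eq:stability} for objective values.

\begin{lemma}\label{lem:global}
The solution in Lemma~\ref{lem:confinement} is global, i.e., $t_1=\infty$.
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:global}.
\end{proof}

Lemma~\ref{lem:confinement} keeps the solution near the center, Lemma~\ref{lem:global} makes this permanent, and Lemma~\ref{lem:probe} transfers the bound to the probes. Together they give the main result.

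\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:smooth}--\ref{as:unique} hold. For every $\bx_0\in\R^n$, every $T>0$ and every continuously differentiable $\varepsilon:[0,\infty)\to(0,\infty)$, the system \eqref{eq:flow}--\eqref{eq:init} has a unique solution on $[0,\infty)$. Its output \eqref{eq:output} satisfies $\bx(0)=\bx_0$ and, for all $t\ge T$,
\begin{gather}
f_i(\bx(t),t)<0,\quad i=1,\dots,p,\label{eq:main1}\\
\|\bx(t)-\bx^\star(t)\|\le\varepsilon(t),\label{eq:main2}\\
0\le f_0(\bx(t),t)-f_0(\bx^\star(t),t)\le\varepsilon(t).\label{eq:main3}
\end{gather}
\end{theorem}
\begin{proof}
Lemmas~\ref{lem:confinement} and~\ref{lem:global} give existence and uniqueness, and $\sum_j\bu_j=0$ gives $\bx(0)=\bx_0$. Fix $t\ge T$, so that $\tf_i(\cdot,t)=f_i(\cdot,t)$, and omit the arguments $\bz,t$. By convexity it suffices to prove \eqref{eq:main1} and the two upper bounds for each probe. The probes are admissible, which gives \eqref{eq:main1} and hence the lower bound in \eqref{eq:main3}.

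Let $\by_j=(\bx_j-\bz)/\rho$ and $\by^\star=(\bx^\star-\bz)/\rho$. Then $\|\by^\star\|<1$ by \eqref{eq:confinement}. Completing the square in \eqref{eq:certificate} and using $0<b\le1$, we get
\[
\|\by_j-\tfrac\kappa2\bu_j\|^2\le\|\by^\star-\tfrac\kappa2\bu_j\|^2+1\le(\tfrac\kappa2+2)^2 .
\]
Hence $\|\by_j-\by^\star\|\le(\frac\kappa2+2)+(\frac\kappa2+1)=\kappa+3$, which is \eqref{eq:main2}. Finally, $0<d_j\le\kappa+3$ and $\bx_j$ minimizes $\Phi_j$, so
\[
f_0(\bx_j)\le\Phi_j(\bx^\star)=f_0(\bx^\star)+\mu d_j^2\le f_0(\bx^\star)+\varepsilon .
\]
\end{proof}

Any tolerance with $\varepsilon(t)\to0$ yields the asymptotic tracking of \cite[Thm.~1]{source}. Exponential and faster rates are obtained by choosing $\varepsilon$ accordingly.

\begin{remark}
The equality constraints $\mathbf A(t)\bx=\mathbf c(t)$ of \cite{journal} can be included if $\mathbf A$ and $\mathbf c$ are continuously differentiable, $\mathbf A(t)$ has full row rank less than $n$, and the points $\bx^\dagger$ satisfy the equalities. Let $\mathbf A^+=\mathbf A^T(\mathbf A\mathbf A^T)^{-1}$ and solve $\dot{\mathbf Z}=-\mathbf A^+\dot{\mathbf A}\mathbf Z$ starting from an orthonormal basis of $\ker\mathbf A(0)$. Differentiation shows that $\mathbf A\mathbf Z=0$ and $\mathbf Z^T\mathbf Z=\mathbf I$ for all $t$. The isometric substitution $\bx=\mathbf A^+\mathbf c+\mathbf Z\bv$ then gives a problem in $\bv$ to which Theorem~\ref{thm:main} applies.
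\end{remark}

\begin{remark}
The method solves $n+1$ linear systems of size $n$ at each instant, where \cite{source} solves one. As in \cite{source}, the theorem concerns exact solutions of a differential equation, and it does not bound their speed or the cost of discretization. The term containing $\mathbf P$ vanishes along the exact solution, and its role is to damp numerical residuals.
\end{remark}

\section{Limits of Tracking}\label{sec:lower}
We now show that the conclusion of Theorem~\ref{thm:main}, its number of probes, and Assumptions~\ref{as:slater} and~\ref{as:unique} are sharp. The starting point is that smooth data impose no regularity on the solution beyond continuity.

\begin{lemma}\label{lem:rough}
For every continuous $\bw:[0,\infty)\to\R^d$ there is a $C^\infty$ function $\phi\ge0$ on $\R^d\times[0,\infty)$ that is strictly convex in $\bx$ and vanishes exactly when $\bx=\bw(t)$.
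\end{lemma}
\begin{proof}
See Appendix~\ref{ap:rough}.
\end{proof}

If $\bw$ is nowhere differentiable, no absolutely continuous trajectory agrees with it on an interval. The positive tolerance in \eqref{eq:main2} therefore cannot be replaced by zero for any method with absolutely continuous output.

An \emph{$N$-probe method} for a class of problems assigns to each problem an output $\bx(\cdot)$ and $N$ locally absolutely continuous curves $\bx_j:[0,\infty)\to\R^n$, subject to one rule. If the data of a second problem in the class agree with those of the first on a neighborhood of the graphs $\{(\bx_j(t),t):t\ge0\}$ obtained for the first, then the two outputs are equal. This deterministic model allows derivatives of all orders, unlimited memory and unbounded speed. It includes every differential equation with unique global solutions that reads the data only at $N$ points of its state. In particular, \eqref{eq:flow} is an $(n+1)$-probe method.

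The next lemma alters a function away from the probes.

\begin{lemma}\label{lem:gluing}
Let $\phi$ be as in Lemma~\ref{lem:rough}, let $t_0>0$, and let $Q\subset\R^d\setminus\{\bw(t_0)\}$ be finite and nonempty. Let $\ell_\bq$ be the affine function tangent to $\phi(\cdot,t_0)$ at $\bq$, and suppose that $\ell_\bq(\bv)<0$ for all $\bq\in Q$. Then there are an open interval $I\ni t_0$ and a $C^\infty$ function $\hat\phi$ on $\R^d\times I$, convex in $\bx$, such that $\hat\phi=\phi$ near $Q\times\{t_0\}$ and $\hat\phi(\bv,t_0)<0$.
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:gluing}.
\end{proof}

\begin{theorem}\label{thm:lower}
Consider problems \eqref{eq:problem} with $C^\infty$ data that are convex in $\bx$, and let $S(t)$ be the solution set. In each of the following cases, no $N$-probe method achieves $\operatorname{dist}(\bx(t),S(t))\to0$ on all problems of the class.
\begin{itemize}
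\item[(a)] $N\le n$. The feasible set is a fixed ball, and Assumptions~\ref{as:smooth}--\ref{as:unique} hold.
\item[(b)] $n\ge2$ and $N$ is arbitrary. The objective is $\|\bx\|^2$ and $\bx^\star$ exists and is bounded and continuous, but Assumption~\ref{as:slater} is not required.
\item[(c)] $n\ge2$ and $N$ is arbitrary. The feasible set is the cube $[-1,1]^n$, Assumption~\ref{as:slater} holds and $S$ is continuous in the Hausdorff metric, but Assumption~\ref{as:unique} is not required.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:lower}.
\end{proof}

By Theorem~\ref{thm:main} and part (a), the least number of probes that permits asymptotic tracking under Assumptions~\ref{as:smooth}--\ref{as:unique} is exactly $n+1$. Parts (b) and (c) show that neither strict feasibility nor uniqueness can be replaced by continuity of the solution set.

\section{Examples}\label{sec:examples}
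\subsection{Unconstrained optimization}
Let $n=1$ and $f_0(x,t)=x^4/4-x\sin t$, so that $x^\star(t)=(\sin t)^{1/3}$. Along the flow of \cite{source} with gain $\sigma>0$ the gradient decays as $e^{-\sigma t}$, which gives $x(t)^3=\sin t+x_0^3e^{-\sigma t}$. For every $x_0$ the right side vanishes at some finite time. The Hessian is then zero and the flow is undefined. Theorem~\ref{thm:main} applies with $u_1=1$ and $u_2=-1$, and the two probes track $x^\star$ through all of these singularities.

\subsection{Constrained optimization}
In the constrained experiment of \cite{source}, two agents $\ba_1,\ba_2\in\R^2$ minimize $\|\ba_1-\ba_2\|^2$ while each stays in a disc of positive radius around a smoothly moving target. The objective is invariant under a common translation. It is therefore not strongly convex, and the theorem of \cite{source} does not apply to it. The centers of the discs are strictly feasible, and the solution is unique when the discs have disjoint interiors. Theorem~\ref{thm:main} thus covers this problem whenever the discs do not overlap.

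\section{Conclusions}
A smooth time-varying convex program that is strictly feasible and has a unique solution at each time can be tracked with any prescribed accuracy after any prescribed time. The curvature estimate of earlier analyses is replaced by $n+1$ certificates, each maintained by an interior point flow, and this number of flows is optimal. Bounds on the speed of the flow and on the cost of its discretization would require quantitative assumptions and are not addressed here.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:stability}}\label{ap:stability}
Put $\bar\bx=\xs(t_1)$, take $\bx^\dagger\in\mathcal D(t_1)$, and let $K$ be a closed ball containing $\bx^\dagger$ and the unit ball about $\bar\bx$. There are $L,\gamma>0$ and an interval $I$, a neighborhood of $t_1$ in $[0,\infty)$ of length at most $\gamma/L$, with two properties. All $\tf_i$ are $L$-Lipschitz on $K\times I$, and $\tf_i(\bx^\dagger,t)\le-\gamma$ for $t\in I$ and $i\ge1$.

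Let $t,t'\in I$, $\bx\in K\cap\mathcal F(t')$ and $\theta=L|t-t'|/\gamma\le1$. For $i\ge1$, convexity gives
\begin{equation}\label{eq:transfer}
\tf_i((1-\theta)\bx+\theta\bx^\dagger,t)\le(1-\theta)L|t-t'|-\theta\gamma\le0 .
\end{equation}
So $\bx$ lies within $O(|t-t'|)$ of a point of $K\cap\mathcal F(t)$. Let $\bq(t)$ be the point obtained from $\bx=\bar\bx$ and $t'=t_1$. It satisfies the first bound in \eqref{eq:stability}, and
\begin{equation}\label{eq:upper}
\tf_0(\bq(t),t)\le\tf^\star(t_1)+O(|t-t_1|).
\end{equation}

Suppose that $\tau_k\to t_1$ and $\|\xs(\tau_k)-\bar\bx\|\ge r>0$. For large $k$, the segment from $\bq(\tau_k)$ to $\xs(\tau_k)$ contains a point at distance $r$ from $\bar\bx$. At time $\tau_k$ this point is feasible and has value at most $\tf_0(\bq(\tau_k),\tau_k)$. By \eqref{eq:upper}, a cluster point of these points is a solution at time $t_1$ different from $\bar\bx$. This contradicts uniqueness, so $\xs$ is continuous at $t_1$.

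In particular $\xs(t)\in K$ for $t$ near $t_1$. Using \eqref{eq:transfer} to move $\xs(t)$ into $\mathcal F(t_1)$ gives $\tf^\star(t_1)\le\tf^\star(t)+O(|t-t_1|)$. With \eqref{eq:upper}, this proves the second bound.

\subsection{Proof of Lemma~\ref{lem:probe}}\label{ap:probe}
Fix any $(\bz,t)$ and omit these arguments. The function $\Phi_j$ is continuous on the closed set $\mathcal F$. It is coercive, since $\tf_0$ has an affine minorant and $[R_j]_+^2$ has quartic growth. Hence it has a minimizer, and every minimizer $\bX$ satisfies
\begin{equation}\label{eq:compare}
[R_j(\bX)]_+\le[d_j]_+ ,
\end{equation}
because $\Phi_j(\bX)\le\Phi_j(\xs)$ and $\tf_0(\bX)\ge\tf^\star$.

Assume now that $d_j>0$. If $R_j(\bX)\le0$, then $\bX\ne\xs$, and uniqueness gives $\Delta:=\tf_0(\bX)-\tf^\star>0$. By convexity of $\tf_0$ and $R_j$,
\[
\Phi_j(\bX+\theta(\xs-\bX))\le\Phi_j(\bX)-\theta\Delta+\mu\theta^2d_j^2 ,
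\]
which contradicts minimality for small $\theta>0$. Thus $0<R_j(\bX)\le d_j$.

Suppose next that $\tf_i(\bX)=0$ for some $i\ge1$. Take $\bx^\dagger\in\mathcal D$ and let $\bX_\theta=\bX+\theta(\bx^\dagger-\bX)$. Then $-\tf_i(\bX_\theta)\ge\theta\gamma$ with $\gamma=-\tf_i(\bx^\dagger)>0$. For $\theta\gamma\le1$, the $i$th fraction in \eqref{eq:barrier} therefore drops from $1$ to at most $1-\sqrt{\theta\gamma}/2$. The other terms of $R_j$, as well as $\tf_0$, are convex and finite on the segment, so they increase by at most $O(\theta)$. Since $R_j(\bX)>0$, we obtain $\Phi_j(\bX_\theta)\le\Phi_j(\bX)-c\sqrt\theta$ for some $c>0$ and all small $\theta>0$. This is again a contradiction.

Hence $\bX$ is admissible and $\nabla_\bx\Phi_j(\bX)=0$. By \eqref{eq:hessian} and convexity, any admissible stationary point is the unique minimizer of $\Phi_j$, and \eqref{eq:compare} then forces $d_j>0$. This proves uniqueness and the converse statement. Finally, \eqref{eq:hessian} and the implicit function theorem give a continuously differentiable branch of admissible stationary points near each point of $\Omega_j$, with one-sided derivatives at $t=0$. By the converse statement, this branch is $\bX_j$.

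\subsection{Proof of Lemma~\ref{lem:confinement}}\label{ap:confinement}
At $t=0$ we have $\tf_i=-1$ for $i\ge1$, so $b=1/2$. At $\bx_j(0)$ we have $\by=\bu_j/\kappa$ and $R_j=1/2+\kappa^{-2}$, so this point is admissible. Using $\mu=\rho^2/\varepsilon$ and \eqref{eq:parameters}, the gradient there is
\[
\nabla_\bx\Phi_j=\frac{\rho(0)}\kappa\Big(m-\frac{(1+2\kappa^{-2})(\kappa^2-2)}{\varepsilon(0)}\Big)\bu_j=0 .
\]
Along any solution of \eqref{eq:flow}, the chain rule gives $\frac d{dt}\nabla_\bx\Phi_j=-\mathbf P\nabla_\bx\Phi_j$. The gradients therefore remain zero. By Lemma~\ref{lem:probe}, $(\bz(t),t)$ lies in $\Omega:=\bigcap_j\Omega_j$, the probes are $\bx_j(t)=\bX_j(\bz(t),t)$, and
\begin{equation}\label{eq:reduced}
\dot\bz=\rho(t)\sum_j r_j(\bz,t)^{-2}\bu_j,\qquad\bz(0)=\bx_0 .
\end{equation}
Conversely, any solution of \eqref{eq:reduced} in $\Omega$ yields a solution of \eqref{eq:flow}--\eqref{eq:init}, as one sees by differentiating $\nabla_\bx\Phi_j(\bX_j(\bz(t),t),\bz(t),t)=0$. The right side of \eqref{eq:reduced} is continuously differentiable on $\Omega$, so there is a unique maximal solution.

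The function $\|\xs(t)-\bz(t)\|/\rho(t)$ is continuous and starts at zero. If it reached one, \eqref{eq:cover} would give $d_j(\bz(t),t)\le0$ for some $j$, which is impossible in $\Omega$. This proves \eqref{eq:confinement}.

\subsection{Proof of Lemma~\ref{lem:global}}\label{ap:global}
Suppose that $t_1<\infty$. Put $\bar\bx=\xs(t_1)$ and $k_j(t)=\rho(t)/r_j(\bz(t),t)^2$, so that $\dot\bz=\sum_jk_j\bu_j$. We show that $\sum_jk_j$ is integrable on $[0,t_1)$, and then that it is not.

\textit{Step 1: The gains are integrable.} Consider the pairs $(\bz,t)$ with $0\le t\le t_1$ and
\[
\|\xs(t)-\bz\|\le\rho(t),\qquad\langle\bu_j,\xs(t)-\bz\rangle\le\rho(t)/\kappa .
\]
They form a compact set, on which $d_j\ge b(\xs(t),t)>0$ by \eqref{eq:R}. By Lemma~\ref{lem:probe}, there is a constant $M$ such that $\rho/r_j^2\le M$ on this set, for every $j$.

Let $\gamma=\min_{[0,t_1]}\rho/(2\kappa)$, and restrict attention to times so close to $t_1$ that $\|\xs(t)-\bar\bx\|\le\gamma$. If $k_j(t)>M$, then \eqref{eq:confinement} implies $\langle\bu_j,\xs(t)-\bz(t)\rangle>2\gamma$, and so $\langle\bu_j,\bar\bx-\bz(t)\rangle\ge\gamma$. Also, $\|\bar\bx-\bz(t)\|\le D$ for some constant $D$, again by \eqref{eq:confinement}. Whether or not $k_j>M$, it follows that
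\[
k_j\langle\bu_j,\bar\bx-\bz\rangle\ge\gamma k_j-M(\gamma+D).
\]
Summing over $j$ gives
\[
\frac d{dt}\frac12\|\bar\bx-\bz\|^2\le-\gamma\sum_jk_j+(n+1)M(\gamma+D),
\]
and integration yields
\begin{equation}\label{eq:integrable}
\int_0^{t_1}\sum_jk_j(t)\,dt<\infty .
\end{equation}

Consequently $\bz(t)$ has a limit $\bar\bz$ as $t\uparrow t_1$, and $d_j(\bar\bz,t_1)\ge0$ for all $j$. The set $J=\{j:d_j(\bar\bz,t_1)=0\}$ is nonempty, since otherwise the solution of \eqref{eq:reduced} could be continued. For $j\notin J$ we have $(\bar\bz,t_1)\in\Omega_j$, so $k_j$ is bounded near $t_1$. With $h=t_1-t$ we can therefore write
\begin{equation}\label{eq:split}
\bz(t)=\bar\bz-\rho(t_1)\ba(t)+O(h),
\end{equation}
where
\[
\ba(t)=\frac1{\rho(t_1)}\sum_{j\in J}\Big(\int_t^{t_1}k_j\Big)\bu_j\ \to0\quad\text{as }t\uparrow t_1 .
\]
Here and below, the implied constants do not depend on $t$ or $j$.

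\textit{Step 2: Choice of a region.} For each $t$ there is an index $j=j(t)\in J$ with $\langle\bu_j,\ba(t)\rangle\ge\|\ba(t)\|/n$. This is trivial if $\ba(t)=0$. Otherwise it follows from \eqref{eq:simplex}, because $\langle\bu_l,\ba(t)\rangle\le0$ for $l\notin J$.

Let $\bar\by=(\bar\bx-\bar\bz)/\rho(t_1)$, so that $\|\bar\by\|\le1$. Since $R_j(\bar\bx,\bar\bz,t_1)=0$ and $\kappa=3n$, we have, with $\ba=\ba(t)$,
\begin{align}
R_j(\bar\bx,\bar\bz-\rho(t_1)\ba,t_1)&=2\langle\bar\by,\ba\rangle+\|\ba\|^2-\kappa\langle\bu_j,\ba\rangle\nonumber\\
&\le\|\ba\|^2-\|\ba\|\le0\label{eq:inside}
\end{align}
for all $t$ close to $t_1$.

\textit{Step 3: The gains are not integrable.} Let $\bq(t)$ be as in Lemma~\ref{lem:stability}. By \eqref{eq:stability} and \eqref{eq:split}, the triple $(\bq(t),\bz(t),t)$ differs by $O(h)$ from the argument of $R_j$ in \eqref{eq:inside}. The function $R_j-b$ is locally Lipschitz, and for feasible arguments
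\[
|b(\bx,t)-b(\bx',t')|\le\max_{i\ge1}|\tf_i(\bx,t)-\tf_i(\bx',t')|^{1/2}.
\]
Hence $[R_j(\bq(t),\bz(t),t)]_+^2=O(h)$ for $j=j(t)$. The probe $\bx_j(t)$ minimizes $\Phi_j$ over $\mathcal F(t)$, so \eqref{eq:stability} gives
\begin{align*}
\tf^\star(t)+\mu(t)r_j(\bz(t),t)^2&\le\Phi_j(\bx_j(t),\bz(t),t)\\
&\le\Phi_j(\bq(t),\bz(t),t)\\
&\le\tf^\star(t)+O(h).
\end{align*}
The functions $\mu$ and $\rho$ are bounded away from zero on $[0,t_1]$. Thus $\sum_lk_l(t)\ge k_{j(t)}(t)\ge c/(t_1-t)$ for some $c>0$ and all $t$ close to $t_1$. This contradicts \eqref{eq:integrable}.

\subsection{Proof of Lemma~\ref{lem:rough}}\label{ap:rough}
Define $\zeta(\sigma)=0$ for $\sigma\le0$, and
\begin{equation}\label{eq:zeta}
\zeta(\sigma)=\int_0^\sigma e^{-1/\tau}d\tau\quad\text{for }\sigma>0 .
\end{equation}
This function is $C^\infty$ and convex, with $\zeta(\sigma)\le[\sigma]_+$, and $\zeta,\zeta',\zeta''$ are positive on $(0,\infty)$. Choose $C^\infty$ curves $\bw_k$ with $\sup_t\|\bw_k(t)-\bw(t)\|\le1/k$, and put
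\[
\phi_k(\bx,t)=\zeta\big(\|\bx-\bw_k(t)\|^2-k^{-2}\big).
\]
Each $\phi_k$ is smooth, nonnegative and convex in $\bx$, and it vanishes at $\bx=\bw(t)$. When $\|\bx-\bw(t)\|>2/k$, it is positive and has a positive definite Hessian in $\bx$.

Choose $c_k>0$ so that $c_k\phi_k$ and its derivatives of order at most $k$ are bounded by $2^{-k}$ on $\{\|\bx\|+t\le k\}$. Then $\phi=\sum_kc_k\phi_k$ is $C^\infty$ and vanishes exactly at $\bx=\bw(t)$. Its Hessian in $\bx$ is positive definite at every other point, so it is strictly convex in $\bx$.

\subsection{Proof of Lemma~\ref{lem:gluing}}\label{ap:gluing}
We use the regularized maximum $M_\delta$ \cite[Ch.~I, Sec.~5]{demailly}. It is obtained by convolving $\max_i\alpha_i$ in each variable with a smooth even probability density supported in $[-\delta,\delta]$. It is smooth, convex and nondecreasing in each variable, and it satisfies
\begin{equation}\label{eq:max}
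\begin{gathered}
\max_i\alpha_i\le M_\delta(\alpha)\le\max_i\alpha_i+\delta,\\
M_\delta(\alpha)=\alpha_i\ \text{ if }\alpha_i\ge\alpha_l+2\delta\text{ for all }l\ne i .
\end{gathered}
\end{equation}

Let $\psi$ be a smooth function on $\R^d$ that equals one on the ball of radius $2$ and vanishes outside the ball of radius $3$. For $\bq\in Q$ and $0<r\le1$, set
\[
\phi_\bq=\ell_\bq+\psi\Big(\frac{\bx-\bq}r\Big)(\phi-\ell_\bq)+Ar^2\zeta\Big(\frac{\|\bx-\bq\|}r-1\Big),
\]
with $\zeta$ as in \eqref{eq:zeta}. For $t=t_0$ and $\|\bx-\bq\|\le3r$, the function $\phi-\ell_\bq$ is $O(r^2)$, its gradient is $O(r)$ and its Hessian is $O(1)$. The Hessian of the middle term is therefore bounded independently of $r$. On the shell $2r\le\|\bx-\bq\|\le3r$, the Hessian of the last term is at least $cA\,\mathbf I$, with $c>0$ independent of $r$. Fix $A>0$ so that $\nabla_{\bx\bx}\phi_\bq(\cdot,t_0)\succeq\mathbf I$ on the shell for all $r\le1$.

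For each $r$, this Hessian remains positive definite on the shell for $t$ in an interval about $t_0$. In the ball enclosed by the shell, $\phi_\bq$ is $\phi$ plus a convex function. Beyond the shell it is $\ell_\bq$ plus a convex function. Thus $\phi_\bq$ is convex in $\bx$ for these $t$. It equals $\phi$ when $\|\bx-\bq\|\le r$.

For fixed $\bx\ne\bq$ we have $\phi_\bq(\bx,t_0)\to\ell_\bq(\bx)$ as $r\to0$, since the last term is at most $Ar\|\bx-\bq\|$. Strict convexity gives $\ell_\bq(\bq')<\phi(\bq',t_0)$ for $\bq'\ne\bq$. Also $\bv\notin Q$, because $\ell_\bq(\bq)>0$. For small $r$ we therefore have $\phi_\bq(\bv,t_0)<0$ for all $\bq\in Q$, and $\phi_\bq(\bq',t_0)<\phi(\bq',t_0)$ for all distinct $\bq,\bq'\in Q$. By \eqref{eq:max}, the function $\hat\phi=M_\delta((\phi_\bq)_{\bq\in Q})$ has the required properties for small $\delta$.

\subsection{Proof of Theorem~\ref{thm:lower}}\label{ap:lower}
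Write $\bx=(\xi_1,\dots,\xi_n)$, and let $W:[0,\infty)\to[-1,1]$ be continuous and nowhere differentiable. In each case we run the method on a base problem. The times at which the first coordinate of a given probe equals $W(t)$ form a closed set with empty interior, since the probe is differentiable almost everywhere. For each $k\ge1$ we can therefore choose $t_k\in(k,k+1)$ at which no probe has first coordinate $W(t_k)$.

Given open intervals $I_k$ with $t_k\in I_k\subset(k,k+1)$, let $\chi_k$ be a smooth function with values in $[0,1]$ and compact support in $I_k$ that equals one exactly at $t_k$. Put $\chi=\sum_k\chi_k$. We will replace a function $\phi$ of the base problem by
\begin{equation}\label{eq:modified}
\phi^\sharp=(1-\chi)\phi+\sum_k\chi_kg_k .
\end{equation}
Here $g_k$ will be smooth on $\R^n\times I_k$, convex in $\bx$, and equal to $\phi$ near the graphs of the probes over $I_k$. Then $\phi^\sharp$ is smooth and convex in $\bx$, and it equals $\phi$ near the entire graphs. As long as the new problem belongs to the class, the output does not change.

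\textit{Part (a).} Let $\bw(t)=(W(t),0,\dots,0)$ and take $\phi$ from Lemma~\ref{lem:rough}. The base problem minimizes $\phi$ subject to $\|\bx\|^2\le9$, and its solution is $\bw(t)$. Fix $k$, and let $Q$ be the set of probe positions at time $t_k$. Since $|Q|\le n$, there is a unit vector $\be$ with
\[
\langle\nabla_\bx\phi(\bq,t_k),\be\rangle\le0\quad\text{for all }\bq\in Q .
\]
Indeed, either the gradients lie in a hyperplane, or they form a basis and their inner products with a vector can be prescribed. Put $\bv_k=\bw(t_k)+\be$. By strict convexity,
\[
\ell_\bq(\bv_k)\le\ell_\bq(\bw(t_k))<\phi(\bw(t_k),t_k)=0 .
\]
Take $\hat\phi$ from Lemma~\ref{lem:gluing} with $t_0=t_k$ and $\bv=\bv_k$, and define
\[
g_k=M_\delta\big(\hat\phi,\ \eta\|\bx-\bv_k\|^2\big).
\]
We have $\hat\phi=\phi>0$ near $Q\times\{t_k\}$ and $\hat\phi(\bv_k,t_k)<0$. For small $\eta,\delta>0$, \eqref{eq:max} thus gives $g_k=\phi$ near $Q\times\{t_k\}$ and $g_k=\eta\|\bx-\bv_k\|^2$ near $(\bv_k,t_k)$. The probes are continuous, so a sufficiently short $I_k$ meets the requirements of \eqref{eq:modified}.

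For $t\notin\{t_k\}_{k\ge1}$, the function $\phi^\sharp(\cdot,t)$ is strictly convex and has a unique minimizer on the ball. At $t=t_k$ its unique minimizer is $\bv_k$, which is feasible because $\|\bv_k\|\le2$. Both problems therefore belong to the class. They have the same output, but their solutions are at distance one at every $t_k$. The method fails on at least one of them.

\textit{Construction for (b) and (c).} Apply Lemma~\ref{lem:rough} with $d=1$ and $\bw=W$, and regard $\phi=\phi(\xi_1,t)$ as a function of $(\bx,t)$. In (b), the base problem minimizes $\|\bx\|^2$ subject to $\phi\le0$. In (c), it minimizes $\phi$ subject to $-1\le\xi_l\le1$ for all $l$. Each belongs to its class.

Fix $k$, and let $Q$ be the set of first coordinates of the probes at time $t_k$. By strict convexity, Lemma~\ref{lem:gluing} applies with $\bv=W(t_k)$ and gives a function $\hat\phi(\xi_1,t)$. For $|\alpha|\le1$ define
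\[
G_k(\bx,t,\alpha)=M_\delta\big(\hat\phi,\ \eta\,[\phi+\zeta(\alpha-\xi_2)]\big).
\]
Choose $\eta,\delta>0$ and then $I_k$ small enough that $G_k=\phi$ near the graphs of the probes over $I_k$, uniformly in $|\alpha|\le1$, and that $\hat\phi(W(t),t)<-2\delta$ on $I_k$. By \eqref{eq:max}, for $t\in I_k$ the function $G_k$ is nonnegative and vanishes exactly when $\xi_1=W(t)$ and $\xi_2\ge\alpha$.

Use $g_k(\bx,t)=G_k(\bx,t,2\chi_k(t)-1)$ in \eqref{eq:modified}. Then $\phi^\sharp\ge0$, and the zero set of $\phi^\sharp(\cdot,t)$ is
\[
\begin{cases}
\{\xi_1=W(t)\}&\text{if }\chi(t)=0,\\
\{\xi_1=W(t),\ \xi_2\ge2\chi(t)-1\}&\text{if }\chi(t)>0 .
\end{cases}
\]

\textit{Part (b).} The modified problem has the bounded continuous solution $(W(t),[2\chi(t)-1]_+,0,\dots,0)$, so it belongs to the class and has the same output as the base problem. The two solutions are at distance one at every $t_k$, and the method fails on one of the problems.

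\textit{Part (c).} The modified problem has the solution set
\[
\{W(t)\}\times[2\chi(t)-1,1]\times[-1,1]^{n-2},
\]
which is continuous in the Hausdorff metric. Repeat the construction with $-\xi_2$ in place of $\xi_2$ and the same times $t_k$. Both modified problems belong to the class and have the output of the base problem. At time $t_k$ their solution sets lie in $\{\xi_2=1\}$ and $\{\xi_2=-1\}$, respectively. The method therefore fails on one of them.

\end{document}
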